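# The Detection Boundary for Heterogeneous Effects in Integrative Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** An integrative analysis of $K$ data sources must decide whether each covariate effect is null, homogeneous or heterogeneous. We determine how strong an effect must be for this to be possible in linear quantile regression. Each source has $n$ observations and $p$ unrestricted coefficients, where $n^{c}\le p\le n^{1-c}$ and $K$ is at most polynomial in $n$. The covariates are sub-Gaussian. The conditional densities have known Hölder smoothness $s>0$ and are bounded away from zero at the quantile. For $s<1/2$ we also assume that all but a fixed number of covariates have a rapidly decaying joint characteristic function. Up to factors $n^{o(1)}$, the smallest detectable root-mean-square heterogeneity of a coefficient is

$$K^{-1/4}n^{-1/2}+(\sqrt p/n)^{(1+s)/2}+(p/n)^{\max\{3/4,\,(1+s)/2\}}.$$

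For a homogeneous effect, the first term becomes $(Kn)^{-1/2}$. One round of summary statistics attains both rates for all coefficients at once, and access to the raw data does not improve them. Polynomial-time summaries attain the rates with $(p/n)^{(1+s)/2}$ in place of the last two terms, which is optimal when $s\ge1/2$. Under a standard lattice hardness assumption, no polynomial-time procedure improves on them by a power of $n$, even when $s<1/2$.

**Keywords and phrases:** Computational lower bound; Detection boundary; Heterogeneous data; Integrative analysis; Quantile regression; Summary statistics.

## 1. Introduction

Hospitals, cities and firms often record the same variables but can share only summaries of their records. An integrative analysis of such data has two goals. One is to find which effects are shared and which vary between sources. The other is to estimate the shared effects as precisely as if the records had been pooled. For smooth likelihoods, summaries lose little; see Lin and Zeng (2010), Liu et al. (2015) and Cai et al. (2022).

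Quantile regression (QR; Koenker and Bassett, 1978) is harder, because the population loss is only as smooth as the unknown conditional densities allow. Volgushev et al. (2019) and Chen and Zhou (2020) studied the aggregation of QR fits from identically distributed sources. Yuan, Chen, Wu and Sun (preprint) treated heterogeneous sources in growing dimension. They combine local fits and Hessian estimates through a composite penalty that labels each effect as null, homogeneous or heterogeneous. Their theory uses Lipschitz densities, $K=O(n^{1/3})$, penalty levels above $\sqrt{p/n}$ and, for normality, $p^3(\log p)^2=o(n)$. It does not say how weak a difference between sources can be detected, or whether more sources or the raw data would reveal weaker ones.

A neighboring literature concerns panel QR in fixed dimension. Galvao et al. (2020) allow almost $n$ units, and the bias corrections of Arellano et al. (2026) and Chiang and Wu (2026) allow $o(n^3)$ units when the densities are smooth enough. Guerre and Wang (2026) give growth conditions for a homogeneity test based on many local estimators. For a single source of growing dimension, see He et al. (2023). These results concern particular procedures. Minimax homogeneity testing has been studied for binomial data (Kania et al., 2025), but we know of no such theory for a QR coefficient.

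This paper makes four contributions, under the conditions of Section 3. First, we find the detection boundary up to factors $n^{o(1)}$. It is the sum of the familiar Gaussian rate and a *resolution limit* that no polynomial number of sources can lower. Second, we attain the boundary with one round of summaries. Third, we determine how many sources can be combined with pooled-data efficiency. Finally, we show under a lattice assumption that for $s<1/2$ the resolution limit for polynomial-time methods is strictly larger than the statistical one.

We use several existing ideas. Polynomial approximation with unbiased estimation, and the dual method of moment matching, come from Lepski et al. (1999) and Cai and Low (2011). Related higher-order bias corrections appear in Robins et al. (2008), Koltchinskii and Li (2023) and Bonhomme et al. (2026). The fourth-root rates of Gaussian testing are classical (Ingster and Suslina, 2003). Our hardness assumption is due to Bruna et al. (2021), and its use to generate oscillating labels follows Song et al. (2021) and Tiegel (2023). Diakonikolas et al. (2026) and Xie and Huang (2026) establish computational barriers for other regression problems.

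The main new argument is the upper bound for $s<1/2$. A general $(1+s)$-smooth functional of a $p$-dimensional Gaussian mean cannot be estimated faster than $(p/n)^{(1+s)/2}$ (Koltchinskii and Zhilova, 2021). A QR coefficient can be, because the QR score is rough on a given scale only near polynomially many points.

Section 2 describes the procedure, Section 3 gives its properties and the matching lower bounds, and Section 4 treats computation. Section 5 concludes. All proofs are in the Supplementary Material.

## 2. Integrative QR analysis

There are $K$ independent sources. Source $k$ holds $n$ independent copies of $(Y^{(k)},X^{(k)})$, where $X^{(k)}\in\mathbb R^p$ has first component one and

$$P\big(Y^{(k)}\le X^{(k)T}\beta^{(k)}\mid X^{(k)}\big)=\tau \tag{2.1}$$

for a fixed $\tau\in(0,1)$. The covariate laws and conditional densities may differ between sources. Put $N=Kn$,

$$\alpha_j=\frac1K\sum_{k=1}^K\beta^{(k)}_j,\qquad H_j=\Big\{\frac1K\sum_{k=1}^K(\beta^{(k)}_j-\alpha_j)^2\Big\}^{1/2}.$$

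Effect $j$ is *heterogeneous* if $H_j>0$, *homogeneous* if $H_j=0$ and $\alpha_j\ne0$, and *null* otherwise. Let $s$ be the smoothness in Condition (C1) below, and define

$$\sigma=(p/n)^{1/2},\qquad \sigma_*=p^{1/4}n^{-1/2},$$

$$\Delta_{\rm stat}=\sigma_*^{1+s}+\sigma^{1+\max(s,1/2)},\qquad \Delta_{\rm poly}=\sigma^{1+s}.$$

The last two quantities have the same order when $s\ge1/2$. Write $\ell=\log n$ and $\eta=\exp(\sqrt\ell)$. Thus $\eta=n^{o(1)}$, and $\eta$ eventually exceeds every power of $\ell$.

### 2.1 Local estimators

Fix a source and omit $k$. Set aside a bounded number of blocks of $m=\lceil n/\ell\rceil$ observations. The remaining $n'\sim n$ observations form the *main block*. Let $\tilde\beta$ be the ordinary QR estimator from block 1. With $\tilde\beta$ held fixed, put

$$R=Y-X^T\tilde\beta,\qquad Z=X\{\tau-I(R\le0)\},\qquad \mu=EZ,$$

$$G(t)=E\big[X\{I(R\le X^Tt)-I(R\le0)\}\big]. \tag{2.2}$$

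By (2.1), $t^*=\beta-\tilde\beta$ solves $G(t^*)=\mu$. Given a polynomial approximation $T$ to $G$, a matrix $\hat V$ and a starting point $P_0$, define polynomial maps by

$$P_{i+1}(z)=\hat V^{-1}z+M\{P_i(z)\},\qquad M(t)=t-\hat V^{-1}T(t). \tag{2.3}$$

Both constructions below add to $\tilde\beta$ an unbiased estimator of $P_J(\mu)$ for a fixed $J$. If a step is undefined, the output is arbitrary.

**Construction I (any $s>0$).** Let $\bar s=\lceil s\rceil$. Let $\kappa$ be a polynomial times the normal density, with integral one and vanishing moments of orders $1,\dots,\bar s$. Put $\kappa_\sigma=\kappa(\cdot/\sigma)/\sigma$. For $j\le\bar s$, a block defines

$$\hat T_j[v_1,\dots,v_j]=\frac1{j!\,m}\sum_i X_i\,\kappa_\sigma^{(j-1)}(-R_i)\prod_{l=1}^jX_i^Tv_l .$$

Let $\hat V$ be the matrix $\hat T_1$ from block 2. Set $\hat t_0=0$ and

$$\hat t_{i+1}=\hat V^{-1}\bar Z+\hat t_i^{(1)}-\hat V^{-1}\sum_{j=1}^{\bar s}\hat T_j[\hat t_i^{(1)},\dots,\hat t_i^{(j)}]. \tag{2.4}$$

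Here the $\hat t_i^{(l)}$ are copies of $\hat t_i$ computed from disjoint blocks, while $\hat T_j$ and the sample mean $\bar Z$ come from a fresh block. Stop at $J=\lfloor2s\rfloor+1$, taking the last $\bar Z$ from the main block. Return $\hat\beta=\tilde\beta+\hat t_J$ and $\hat V$. This takes polynomial time.

**Construction II ($s<1/2$).** The idea is to list the points near which $G$ is rough. If $t^*$ is far from all of them, the roughness can be ignored. If it is close to one, that point is a better pilot than $\tilde\beta$.

*Step 1: fit the score.* Let $\mathcal G$ be the set of maps (2.2) generated by laws of $(R,X)$ that satisfy the smoothness bounds in (C1), Conditions (C2) and (C3), and $\nabla G(0)\succeq I/(2B^2)$. Equip it with the supremum norm on $\{\|t\|\le\ell\sigma\}$. Fix a countable dense subset, with a generating law for each member.

Let $G_m$ be the empirical version of (2.2) from block 2. Let $G^\circ$ be the first member whose distance to $G_m$ is within $1/n$ of the infimum. Write $E^\circ$ and $F^\circ(\cdot\mid x)$ for expectation and the conditional distribution function under its generating law. Set $\hat V=\nabla G^\circ(0)$.

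*Step 2: list the rough points.* Let $\varphi$ be a real, even Schwartz function whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. With $\varphi_h=\varphi(\cdot/h)/h$, put

$$F_h=F^\circ*\varphi_h,\qquad G_h^\circ(t)=E^\circ\big[X\{F_h(X^Tt\mid X)-F^\circ(0\mid X)\}\big].$$

Let $h_0=\eta(\sigma_*+\sigma^{3/2})$, and call $h_0,2h_0,4h_0,\dots$ the *scales*. For each scale $h\le\ell\sigma$, take a maximal $\ell^2h$-separated subset of

$$\mathcal R_h=\{t:\|t\|\le\ell\sigma,\ \|G_h^\circ(t)-G_{2h}^\circ(t)\|>1/n\}.$$

Let $\mathcal C$ consist of these points and the origin.

*Step 3: choose a center and a scale.* Let $\bar Z_3,\bar Z_4$ be the means of $Z$ in blocks 3 and 4. Let $\hat c$ minimize

$$Q(c)=\{\bar Z_3-G^\circ(c)\}^T\{\bar Z_4-G^\circ(c)\}$$

over $\mathcal C$. Put $\hat r=\{Q(\hat c)_++h_0^2\}^{1/2}$, and let $h$ be the smallest scale with $h\ge\hat r/\ell^3$.

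*Step 4: remove the bias.* Let $T$ be the Taylor polynomial of $G_h^\circ$ at $\hat c$ of degree $d=\lceil\ell^9\rceil$. Form (2.3) with $P_0=\hat c$ and $J=\lceil1/s\rceil$. Replace each homogeneous part $A[z,\dots,z]$ of $P_J(z)$ by the average of $A[Z_{i_1},\dots,Z_{i_j}]$ over distinct indices in the main block, and call the result $\hat P$. Return $\hat\beta=\tilde\beta+\hat P$ and $\hat V$.

### 2.2 Aggregation

Let $\Delta=\Delta_{\rm poly}$ for Construction I and $\Delta=\Delta_{\rm stat}$ for Construction II. Each source sends the pair $(\hat\beta^{(k)},\hat V_k)$ computed from its whole sample. It also forms $2L$ disjoint groups of $\lfloor n/(2L)\rfloor$ observations, where $L=\lceil\ell^2\rceil$, and sends the estimator $\hat\beta^{(k,g)}$ from each group.

Let $\bar\beta^{(g)}=K^{-1}\sum_k\hat\beta^{(k,g)}$. The center computes $\check\alpha_j=\operatorname{med}_{g\le L}\bar\beta_j^{(g)}$ and

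$$\hat H_j^2=\Big[\operatorname{med}_{g\le L}\frac1K\sum_{k=1}^K\big(\hat\beta_j^{(k,g)}-\bar\beta_j^{(g)}\big)\big(\hat\beta_j^{(k,L+g)}-\bar\beta_j^{(L+g)}\big)\Big]_+ .$$

The thresholds are

$$\lambda_1=\eta^2(N^{-1/2}+\Delta),\qquad \lambda_2=\eta^2(K^{-1/4}n^{-1/2}+\Delta).$$

Effect $j$ is labeled heterogeneous if $\hat H_j>\lambda_2$. Otherwise it is labeled homogeneous if $|\check\alpha_j|>\lambda_1$, and null if not. Finally, the center minimizes the quadratic criterion of Yuan et al.,

$$\sum_{k=1}^K(b^{(k)}-\hat\beta^{(k)})^T\hat V_k(b^{(k)}-\hat\beta^{(k)}), \tag{2.5}$$

with the null coordinates set to zero and the homogeneous ones equal across sources. Let $\hat\alpha$ be the fitted vector of homogeneous effects.

## 3. Asymptotic properties

We use $\|\cdot\|$ for the Euclidean and operator norms. Let $f_k(\cdot\mid x)$ be the conditional density in source $k$. With expectations taken in that source, put $U_k=E(XX^T)$ and $V_k=E\{XX^Tf_k(X^T\beta^{(k)}\mid X)\}$. Fix known constants $s>0$ and $B\ge1$, a known integer $q\ge2$, and $c_0>0$. We consider the following conditions, imposed on every source.

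**(C1)** For all $x$, the density $f_k(\cdot\mid x)$ and its first $\bar s-1$ derivatives are bounded by $B$, and its derivative of order $\bar s-1$ is Hölder with exponent $s-\bar s+1$ and constant $B$. Moreover, $f_k(x^T\beta^{(k)}\mid x)\ge1/B$.

**(C2)** For all unit vectors $u$, $E\exp\{(u^TX^{(k)})^2/B^2\}\le2$ and $E(u^TX^{(k)})^2\ge1/B$.

**(C3)** The last $p-q$ covariates satisfy $|E\exp(\mathrm i\,t^TX^{(k)}_{>q})|\le B\exp(-\|t\|/B)$ for all $t$.

**(C4)** $n^{c_0}\le p\le n^{1-c_0}$ and $2\le K\le n^{1/c_0}$.

Condition (C1) requires no smoothness in $x$ and no moments of $Y$. The smoothness assumed by Yuan et al. corresponds to $s=1$. Condition (C3) is used only for Construction II. It allows $q$ discrete covariates together with, for example, well-conditioned Gaussian ones.

Constants $c,C$ do not depend on $n,p,K$ or the laws, and all statements are uniform over the laws allowed. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Let $\bar Z^0$ be the main-block mean of $Z^0=X\{\tau-I(Y\le X^T\beta)\}$.

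**Proposition 1 (Local Expansion).** *Assume (C1), (C2) and (C4), and consider either*

*(a) Construction I, with $r_n=\ell^C\Delta_{\rm poly}$; or*

*(b) Construction II, with $s<1/2$, Condition (C3), and $r_n=\ell^C\eta^{3/2}\Delta_{\rm stat}$.*

*For each source there is a $\sigma$-field $\mathcal F$, independent of the main block, such that $\hat V$ is $\mathcal F$-measurable. With $\Xi=\hat\beta-\beta-V^{-1}\bar Z^0$, we have w.o.p.*

$$\|\hat V-V\|=o(1),\qquad \|E(\Xi\mid\mathcal F)\|\le r_n,\qquad \|\operatorname{Cov}(\Xi\mid\mathcal F)\|\le o(1/n)+r_n^2 .$$

**Theorem 1 (Estimation and Selection).** *In either case of Proposition 1, w.o.p.*

$$\max_{j\le p}|\check\alpha_j-\alpha_j|\le\lambda_1,\qquad \max_{j\le p}|\hat H_j-H_j|\le\lambda_2 .$$

*On this event the procedure correctly labels every null effect, every homogeneous effect with $|\alpha_j|>2\lambda_1$, and every heterogeneous effect with $H_j>2\lambda_2$.*

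The guarantee for one effect needs no assumption on the sizes of the others.

For the next result, let $A^*$ and $A_\gamma$ index the homogeneous and heterogeneous effects. Define the matrix $\Gamma_k$ by

$$\Gamma_kx=x_{A^*}-(V_k)_{A^*A_\gamma}\{(V_k)_{A_\gamma A_\gamma}\}^{-1}x_{A_\gamma},$$

and put

$$S=\frac1K\sum_k\Gamma_kV_k\Gamma_k^T,\qquad \Omega=\tau(1-\tau)S^{-1}\Big(\frac1K\sum_k\Gamma_kU_k\Gamma_k^T\Big)S^{-1}.$$

Then $\Omega/N$ is the usual sandwich covariance for QR on the pooled records with the true labels known.

**Theorem 2 (Asymptotic Normality).** *In the setting of Theorem 1, suppose that every non-null effect exceeds the bound stated there and that $N^{1/2}\eta^2\Delta\to0$. Then, for any deterministic unit vectors $u\in\mathbb R^{|A^*|}$,*

$$\sqrt N\,u^T(\hat\alpha-\alpha_{A^*})/(u^T\Omega u)^{1/2}\xrightarrow{D}N(0,1).$$

We turn to the converse. Among the laws satisfying (2.1) and (C1)–(C3), define three sets:

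- $\mathcal P_0$, where the second effect is null;
- $\mathcal P_{\rm het}(x)$, where $H_2\ge x$;
- $\mathcal P_{\rm hom}(x)$, where $H_2=0$ and $|\alpha_2|\ge x$.

The *error* of a test is the sum of its largest type I and largest type II error probabilities.

**Theorem 3 (Optimality).** *Assume (C4), and let $B$ exceed a constant depending only on $s$ and $\tau$. Fix $\delta>0$. Among tests using all $N$ records, the smallest error for testing $\mathcal P_0$ against either*

$$\mathcal P_{\rm het}\{n^{-\delta}(K^{-1/4}n^{-1/2}+\Delta_{\rm stat})\}\quad\text{or}\quad \mathcal P_{\rm hom}\{n^{-\delta}(N^{-1/2}+\Delta_{\rm stat})\}$$

*tends to one. In particular, $H_2$ and $\alpha_2$ cannot be estimated uniformly at rates faster than these by a power of $n$.*

**Remark 1.** Use Construction I for $s\ge1/2$ and Construction II for $s<1/2$. Theorems 1 and 3 then match throughout (C4). The resolution limit has three regimes.

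| Regime | Order of $\Delta_{\rm stat}$ |
|---|---|
| $s\ge1/2$ | $(p/n)^{(1+s)/2}$ |
| $s<1/2$ and $p\ge n^{(1-2s)/(2-s)}$ | $(p/n)^{3/4}$ |
| $s<1/2$ and $p\le n^{(1-2s)/(2-s)}$ | $(\sqrt p/n)^{(1+s)/2}$ |

In the first two, a small oscillation of the density shifts the quantile and is hidden by the uncertainty in the other coefficients. In the third, the oscillation may be fully known, but the data cannot tell how far the true regression hyperplane lies from it.

**Remark 2.** Put $K_*=(n\Delta_{\rm stat}^2)^{-1}$. Up to factors $n^{o(1)}$, the pooled rate $N^{-1/2}$ is attainable exactly when $K\le K_*$, and the Gaussian detection rate exactly when $K\le K_*^2$. For Lipschitz densities these conditions are $Kp^2\le n$ and $Kp^4\le n^2$. The corner $K=p=n^{1/3}$ of the range considered by Yuan et al. lies on the first boundary.

## 4. Polynomial-time algorithms

Construction II involves an exhaustive search. We show that its accuracy cannot in general be reached in polynomial time, given the following assumption.

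**(C5)** Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Given $u$, consider independent pairs

$$x_i\sim N(0,I_d),\qquad \vartheta_i=6\sqrt d\,u^Tx_i+\zeta_i \pmod{2\pi},$$

where $\zeta_i\sim N(0,1)$ is independent of $x_i$. No randomized polynomial-time algorithm distinguishes polynomially many such pairs from pairs with $\vartheta_i$ uniform and independent of $x_i$, with advantage bounded away from zero for all large $d$.

After rescaling, this is the continuous learning with errors problem with frequency $6\sqrt{d/(2\pi)}$ and noise width $(2\pi)^{-1/2}$. Bruna et al. (2021) consider any frequency at least $2\sqrt d$ and width in $(0,1)$ with polynomially bounded ratio. They show that an efficient distinguisher would give a polynomial-time quantum algorithm approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Thus (C5) follows from the standard assumption that no such algorithm exists. As is customary in this literature, we allow exact real arithmetic and Gaussian sampling.

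**Theorem 4 (Computational Optimality).** *Assume the conditions of Theorem 3 and (C5), with $p$ and $K$ computable in time polynomial in $n$. Replace $\Delta_{\rm stat}$ by $\Delta_{\rm poly}$ in either testing problem of Theorem 3. Then the error of every randomized polynomial-time test, even one using all $N$ records, has limit superior at least one.*

**Remark 3.** Under (C5), Construction I therefore has the best polynomial-time exponent for every $s$. For example, take $s=1/4$, $p=n^{1/4}$ and $K\ge n$. Up to factors $n^{o(1)}$, heterogeneity of size $n^{-35/64}$ is detectable, whereas polynomial-time detection requires $n^{-30/64}$.

## 5. Discussion and concluding remarks

Adding sources reduces sampling noise but leaves a resolution limit set by $n$, $p$ and the smoothness of the densities. One round of summaries reaches that limit. As in Yuan et al., the sources withhold their records; we do not claim differential privacy.

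The results have three limitations. They determine powers of $n$ and leave the factors $n^{o(1)}$ open. The procedures use the smoothness $s$ and are designed for the proofs rather than for moderate samples. Finally, the other coefficients are unrestricted. If only a few of them are known to vary between sources, the boundary may be lower.

## Supplementary Material

### S1. Preliminaries

Condition (C2) gives $\|u^TX\|_{L_r}\le C\sqrt r\|u\|$ for $r\ge1$. A $1/2$-net of the unit sphere with at most $5^p$ points gives $P(\|X\|^2>Cp)\le e^{-p}$. For $V(b)=E\{XX^Tf(X^Tb\mid X)\}$ and $V=V(\beta)$,

$$B^{-2}I\preceq V\preceq CI,\qquad \|V(b)-V(b')\|\le C\|b-b'\|^{\min(s,1)}. \tag{S.1}$$

**Lemma 1.** *W.o.p., $\|t^*\|\le\ell\sigma$ and $\sup_{\|t\|\le\ell\sigma}\|G_m(t)-G(t)\|\le\ell^C\sigma^{3/2}$.*

*Proof.* By (S.1), the expected increment of the check loss from $\beta$ to $\beta+t$ is at least $c\ell^2\sigma^2$ when $\|t\|=\ell\sigma$. The check function is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) therefore bound the exponential moments of the largest empirical deviation on this ball by those of $C\ell\sigma\|m^{-1}\sum_i\varepsilon_iX_i\|$, where the $\varepsilon_i$ are random signs. The net gives

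$$E\exp\Big(a\Big\|m^{-1}\sum_i\varepsilon_iX_i\Big\|\Big)\le5^pe^{Ca^2/m}\qquad(a>0).$$

The deviation is thus at most $C\ell\sigma\sqrt{p/m}=o(\ell^2\sigma^2)$ w.o.p. Convexity proves the first claim.

For the second, fix $u$ in the net and consider the functions

$$u^TX\,I(|u^TX|\le\ell)\{I(R\le X^Tt)-I(R\le0)\},\qquad\|t\|\le\ell\sigma .$$

They are bounded by $\ell$ and have variance at most $v=C\ell\sigma$. Half-spaces have VC dimension $O(p)$, so the uniform covering numbers at radius $\epsilon\ell$ are at most $(C/\epsilon)^{Cp}$. The maximal inequality of Chernozhukov et al. (2014, Corollary 5.1) and Talagrand's inequality (Bousquet, 2002) bound the uniform deviation by

$$C\{(vp\ell/m)^{1/2}+p\ell^2/m\}\le\ell^C\sigma^{3/2}$$

with probability at least $1-e^{-3p}$.

The discarded part is bounded by $w=|u^TX|I(|u^TX|>\ell)$, and $Ee^w\le1+e^{-c\ell^2}$. Hence $Ew\le e^{-c\ell^2}$ and $P(\sum_iw_i>3p)\le2e^{-3p}$. A union bound over the net completes the proof. ∎

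When $\|t^*\|\le\ell\sigma$, boundedness of the density gives

$$\|\operatorname{Cov}(Z-Z^0)\|\le C\ell\sigma . \tag{S.2}$$

Also, suppose that $\|\hat V^{-1}\|\le C$ and that $\|\nabla M\|\le\lambda$ on the segment from $t^*$ to $P_i(\mu)$. Then (2.3) gives

$$\|P_{i+1}(\mu)-t^*\|\le\lambda\|P_i(\mu)-t^*\|+C\|T(t^*)-\mu\|. \tag{S.3}$$

### S2. Proof of Proposition 1(a)

Given the pilot, put $T_j=E\hat T_j$, $T(t)=\sum_jT_j[t,\dots,t]$ and $P_0=0$. The conditional mean of $\kappa_\sigma^{(j-1)}(-R)$ given $X$ differs by $O(\sigma^{s+1-j})$ from the $(j-1)$th derivative at zero of the conditional density of $R$. Its conditional second moment is $O(\sigma^{1-2j})$. Hölder's inequality gives

$$\|T_j[v_1,\dots,v_j]\|\le C\prod_l\|v_l\|,\qquad \|\operatorname{Cov}\hat T_j[v_1,\dots,v_j]\|\le\frac{C\sigma^{1-2j}}m\prod_l\|v_l\|^2 . \tag{S.4}$$

On the event of Lemma 1, Taylor's theorem gives $\|T(t^*)-\mu\|\le C(\ell\sigma)^{1+s}$, and (S.1) gives $\|T_1-V\|=o(1)$.

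After truncation at $\|X\|^2\le Cp$, the norms of the summands of $\hat V$ and of their second moments are at most $Cp/\sigma$. The matrix Bernstein inequality (Tropp, 2012) gives $\|\hat V-T_1\|\le\ell^C\sigma^{1/2}$ w.o.p. Let $\mathcal F$ be generated by blocks 1 and 2, and condition on it.

On $\{\|t\|\le3\ell\sigma\}$ we have $\|\nabla M\|\le\ell^C\sigma^{1/2}$. By (S.3), the iterates stay in this ball. Since $J>2s$,

$$\|P_J(\mu)-t^*\|\le\ell^C\sigma^{1+s}.$$

We show by induction that $E\hat t_i=P_i(\mu)$ and $\|\operatorname{Cov}\hat t_i\|\le C/m$. The first assertion follows from independence and multilinearity in (2.4). The induction hypothesis gives $E\|\hat t_i\|^2\le C\ell^2\sigma^2$. Omitting the arguments of the multilinear maps,

$$\hat t_{i+1}-\hat V^{-1}\bar Z=(I-\hat V^{-1}T_1)\hat t_i^{(1)}-\hat V^{-1}\sum_{j\ge2}T_j[\cdots]-\hat V^{-1}\sum_{j\ge1}(\hat T_j-T_j)[\cdots].$$

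The first term has covariance of norm at most $\ell^C\sigma/m$. By (S.4) and the Efron–Stein inequality, the $j$th summand of the second has covariance at most $C(\ell\sigma)^{2j-2}/m$. Conditioning on the arguments, the $j$th summand of the third has covariance at most $C\sigma^{1-2j}(\ell\sigma)^{2j}/m$. All of these are $o(1/n)$, which completes the induction.

At the last step, (S.2) and $\|\hat V-V\|=o(1)$ give $\|\operatorname{Cov}(\hat V^{-1}\bar Z-V^{-1}\bar Z^0)\|=o(1/n)$. Since $E\Xi=P_J(\mu)-t^*$, the result follows. ∎

### S3. Proof of Proposition 1(b)

**Lemma 2.** *The list $\mathcal C$ has at most $n^C$ points.*

*Proof.* Fourier inversion gives

$$G_h^\circ(t)-G_{2h}^\circ(t)=\int w_h(\omega)\,E^\circ\{Xe^{\mathrm i\omega(R-X^Tt)}\}\,d\omega,$$

where $|w_h(\omega)|=|\hat\varphi(h\omega)-\hat\varphi(2h\omega)|/(2\pi|\omega|)$. Thus $w_h$ is supported on $1/(4h)\le|\omega|\le1/h$, and $\int|w_h|\le C$.

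Suppose that $\mathcal R_h$ contains $(2n^2)^qn^4$ points that are $\ell^2h$-separated. Then $n^4$ of them have their first $q$ coordinates in one cube of side $n^{-2}$. Move these coordinates to a common value. Since $G_h^\circ-G_{2h}^\circ$ is $C$-Lipschitz, the new points $t_l$ satisfy $\|G_h^\circ(t_l)-G_{2h}^\circ(t_l)\|\ge1/(2n)$. They remain $\ell^2h/2$-separated.

Fix $\omega$ in the support of $w_h$. By (C3), the Gram matrix of the functions $e^{\mathrm i\omega(R-X^Tt_l)}$ has off-diagonal entries of modulus at most $Be^{-\ell^2/(8B)}$. Its norm is therefore at most two for large $n$, so

$$\sum_l\big\|E^\circ\{Xe^{\mathrm i\omega(R-X^Tt_l)}\}\big\|^2\le2E^\circ\|X\|^2\le Cp .$$

Integrating against $|w_h|$ and using Cauchy–Schwarz gives $n^4/(4n^2)\le Cp$, a contradiction. There are $O(\ell)$ scales, which proves the lemma. ∎

For a matrix or operator $A$, let $\|A\|_{S_4}=\|AA^*\|_{HS}^{1/2}$ be its Schatten 4-norm, which dominates $\|A\|$. The next lemma shows that derivatives of the score can be composed in this norm without an extra power of $p$.

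**Lemma 3.** *Let $X$ satisfy (C2), and let $A_1,\dots,A_r$ be matrices with $p$ rows. Then*

$$\Big\|E\big[g(X)\,X\,(A_1^TX\otimes\cdots\otimes A_r^TX)^T\big]\Big\|_{S_4}\le\|g(X)\|_{L_4}(C\sqrt r)^r\prod_{l=1}^r\|A_l\|_{S_4}.$$

*Proof.* The matrix equals $\mathcal X^*\mathcal A$, where $\mathcal Xu=u^TX$ and $\mathcal Av=g(X)\langle\bigotimes_lA_l^TX,v\rangle$ are operators into $L_2$. We have $\|\mathcal X\|\le C$. The operator $\mathcal A\mathcal A^*$ has kernel $g(x)g(x')\prod_lx^TA_lA_l^Tx'$. For an independent copy $X'$, Hölder's inequality gives

$$\|\mathcal A\|_{S_4}^4=E\Big\{g(X)^2g(X')^2\prod_l(X^TA_lA_l^TX')^2\Big\}\le\|g\|_{L_4}^4\prod_l\|X^TA_lA_l^TX'\|_{L_{4r}}^2 .$$

For any square matrix $A$, conditioning on $X'$ and then applying Minkowski's inequality to $\|AX'\|^2$ gives $\|X^TAX'\|_{L_{4r}}\le Cr\|A\|_{HS}$. Apply this with $A=A_lA_l^T$. ∎

Let $\mathcal F$ be generated by blocks 1–4. The following statements hold w.o.p.

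*The fitted score.* By Lemma 1 and (S.1), $G\in\mathcal G$. Hence

$$\sup_{\|t\|\le\ell\sigma}\|G^\circ(t)-G(t)\|\le\ell^C\sigma^{3/2}=o(h_0). \tag{S.5}$$

Both maps vanish at zero and have $s$-Hölder derivatives. Evaluating (S.5) on the boundary of the ball gives $\|\hat V-V\|=o(1)$. Moreover, $\|G^\circ(t)-G^\circ(t')\|\asymp\|t-t'\|$ on the ball.

The Hölder condition, and Bernstein's inequality for band-limited functions, give

$$|F_h-F^\circ|\le Ch^{1+s},\qquad |F_h'-(F^\circ)'|\le Ch^s,\qquad |F_h^{(j)}|\le Ch^{1+s-j}\quad(j\ge2), \tag{S.6}$$

with $C$ independent of $j$.

*The center and scale.* Put $x_c=\mu-G^\circ(c)$, $\xi=\bar Z_3-\mu$ and $\xi'=\bar Z_4-\mu$. Then

$$Q(c)=\|x_c\|^2+x_c^T(\xi+\xi')+\xi^T\xi'.$$

Sub-Gaussian tails and Lemma 2 give $|x_c^T(\xi+\xi')|\le\ell\|x_c\|/\sqrt m$ for all $c\in\mathcal C$. They also give $\|\xi'\|\le C\sqrt{p/m}$ and, conditioning on $\xi'$, $|\xi^T\xi'|\le C\ell\sqrt p/m=o(h_0^2)$. Together with (S.5), this shows that

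$$Q(c)_++h_0^2\asymp\|c-t^*\|^2+h_0^2$$

uniformly on $\mathcal C$. Consequently

$$\hat r\asymp\|\hat c-t^*\|+h_0\asymp\operatorname{dist}(t^*,\mathcal C)+h_0 .$$

In particular, $\|\hat c-t^*\|\le C\ell^3h$. Since $0\in\mathcal C$, we also have $h\le\ell\sigma$.

Let $h'<h$ be a scale. Then $\hat r>\ell^3h'\ge\ell^3h_0$, so $\operatorname{dist}(t^*,\mathcal C)>\ell^2h'$. Maximality in Step 2 implies $t^*\notin\mathcal R_{h'}$. Summing over these scales and using (S.5) and (S.6),

$$\|G_h^\circ(t^*)-\mu\|\le C\ell/n+Ch_0^{1+s}+\ell^C\sigma^{3/2}. \tag{S.7}$$

The right side is $o(h_0)$ and is at most $\ell^C\eta^{3/2}\Delta_{\rm stat}$.

*The Taylor polynomial.* Let $\mathcal B=\{\|t-\hat c\|\le\ell^4h\}$. Let $\pi_x$ be the degree-$d$ Taylor polynomial of $F_h(\cdot\mid x)$ at $x^T\hat c$. For $t\in\mathcal B$, $0\le j\le d$ and $r=d+1-j$, Taylor's theorem, (S.6) and (C2) give

$$\big\|\pi_X^{(j)}(X^Tt)-F_h^{(j)}(X^Tt\mid X)\big\|_{L_4}\le Ch^{1+s-j}(C\ell^4/\sqrt r)^r ,$$

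where the norm is taken under the fitted law. The last factor is at most $2^{-r}$ if $j\le d/2$. Otherwise $r\le j$, and it is at most $(C\ell^4)^j$.

It follows that on $\mathcal B$ we have $\|T-G_h^\circ\|\le1/n$ and $\|\nabla M\|\le\ell^C\sigma^s$. For $j\ge2$,

$$\nabla^jT(t)=E^\circ\{g_j(X)X^{\otimes(j+1)}\},\qquad\|g_j\|_{L_4}\le h^{1+s}(\ell^C/h)^j, \tag{S.8}$$

where $g_j(x)=\pi_x^{(j)}(x^Tt)$. By (S.3) and (S.7), all iterates $P_i(\mu)$ stay within $C\ell^3h$ of $t^*$, and hence in $\mathcal B$. Since $Js\ge1$,

$$\|P_J(\mu)-t^*\|\le\ell^C\eta^{3/2}\Delta_{\rm stat}. \tag{S.9}$$

*Derivatives of the iterates.* Differentiating (2.3) gives $\|\nabla P_i(\mu)-V^{-1}\|=o(1)$ for $1\le i\le J$. Hence $\|\nabla P_i(\mu)\|_{S_4}\le Cp^{1/4}$. View $\nabla^jP_i(\mu)$ as a $p\times p^j$ matrix. We claim that

$$\|\nabla^jP_i(\mu)\|_{S_4}\le h^{1+s}(\ell^{C_i}p^{1/4}/h)^j\qquad(j\ge2). \tag{S.10}$$

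This is trivial for $i=0$. If it holds for $i$, then $\|\nabla^jP_i(\mu)\|_{S_4}\le h(\ell^{C_i}p^{1/4}/h)^j$ for all $j\ge1$, where we take $C_i\ge1$.

The chain rule writes $\nabla^jP_{i+1}$, for $j\ge2$, as a sum over partitions of $\{1,\dots,j\}$. Up to a permutation of columns, a partition with parts of sizes $j_1,\dots,j_r$ contributes

$$\nabla^rM[\nabla^{j_1}P_i,\dots,\nabla^{j_r}P_i].$$

For $r=1$, use $\|\nabla M\|\le1$ and the induction hypothesis. For $2\le r\le d$, Lemma 3 and (S.8) bound the term by

$$Ch^{1+s}(\ell^C/h)^r(C\sqrt r)^r\,h^r(\ell^{C_i}p^{1/4}/h)^j .$$

Terms with $r>d$ vanish. There are at most $j^j$ partitions, and only $j\le d^J\le\ell^C$ can contribute. This proves (S.10) for $i+1$.

*The U-statistic.* Condition on $\mathcal F$ and put $\xi_i=Z_i-\mu$. Expanding each multilinear form gives the Hoeffding decomposition

$$\hat P=P_J(\mu)+\sum_{j\ge1}\frac1{j!}\binom{n'}j^{-1}\sum_{i_1<\dots<i_j}\nabla^jP_J(\mu)[\xi_{i_1},\dots,\xi_{i_j}].$$

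The terms of the sum are centered and uncorrelated, so (S.9) is the required bound on the mean of $\Xi$. By (S.2), the term $j=1$ differs from $V^{-1}\bar Z^0$ by a vector with covariance $o(1/n)$.

Since $\|\operatorname{Cov}Z\|\le C$, term $j$ has covariance at most $(C/n)^j\|\nabla^jP_J(\mu)\|^2$. By (S.10) and $h\ge h_0\ge\eta\sigma_*$, the terms $j\ge2$ contribute at most

$$h^{2+2s}\sum_{j\ge2}(\ell^C\sigma_*/h)^{2j}\le\ell^C\sigma_*^4h^{2s-2}\le h_0^{2+2s}.$$

Finally, $h_0^{1+s}\le C\eta^{3/2}\Delta_{\rm stat}$. ∎

### S4. Proofs of Theorems 1 and 2

*Theorem 1.* Apply Proposition 1 to every group. The smaller sample size changes $r_n$ by at most a power of $\ell$, which we absorb into its definition. Condition on all the $\sigma$-fields. W.o.p., the errors $\hat\beta_j^{(k,g)}-\beta_j^{(k)}$ are then independent over $(k,g)$, with means bounded by $r_n$ and variances bounded by $v^2=C(\ell^2/n+r_n^2)$.

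Each cross product in the definition of $\hat H_j^2$ has mean $H_j^2+O(H_jr_n+r_n^2)$. Centering across sources is an orthogonal projection, so its standard deviation is at most $C\{(H_j+r_n)v+v^2\}/\sqrt K$. Put $w=r_n+\ell K^{-1/4}n^{-1/2}$. By Chebyshev's inequality, the cross product lies within $C(H_jw+w^2)$ of $H_j^2$ with probability at least $0.9$.

The median lies in the same range with probability at least $1-e^{-cL}$, and then $|\hat H_j-H_j|\le Cw$. The same argument gives $|\check\alpha_j-\alpha_j|\le C(r_n+\ell N^{-1/2})$. Take a union bound over $j$ and use $r_n=o(\eta^2\Delta)$. ∎

*Theorem 2.* By Theorem 1, it suffices to analyze (2.5) with the true labels. Define $\hat S$ and $\hat\Gamma_k$ with $\hat V_k$ in place of $V_k$. The normal equations give

$$\hat\alpha-\alpha_{A^*}=\hat S^{-1}\frac1K\sum_k\hat\Gamma_k\hat V_k\big(V_k^{-1}\bar Z_k^0+\Xi_k\big).$$

Condition on the $\sigma$-fields of the whole-sample estimators. W.o.p. the weights have bounded norms. In direction $u$, the remainders therefore contribute a mean $O(r_n)=o(N^{-1/2})$ and a variance $o(1/N)$.

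The leading term is an average of $Kn'$ independent centered variables with bounded third moments. Its variance is $\{u^T\Omega u+o(1)\}/N$, and $u^T\Omega u\ge c$. Lyapunov's theorem completes the proof. ∎

### S5. Proof of Theorem 3

Throughout, $X=(1,D,W^T)^T$. Here $W\sim N(0,I_{p'})$ with $p'=p-2$, and $D\in\{-1,1\}$ is independent of $W$ with $ED=o(1)$. Conditions (C2) and (C3) then hold for large $B$. Since $\delta$ is arbitrary, it suffices to treat each term of the rates separately.

**The sampling terms.** Let $Y^{(k)}=\theta_kD+\epsilon$, with $D$ a fair sign and $\epsilon\sim N(0,1)$ independent of $X$. The experiment is equivalent to observing independent $N(\theta_k,1/n)$ variables. A common value $\theta=o(N^{-1/2})$ cannot be distinguished from zero.

For heterogeneity, give $\lfloor K/2\rfloor$ sources independent fair values $\pm\theta$ and the others zero. Then $H_2\ge\theta/3$. The chi-squared divergence from the null is $\cosh(n\theta^2)^{\lfloor K/2\rfloor}-1$, which tends to zero if $\theta=o(K^{-1/4}n^{-1/2})$.

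**Reduction to one source.** For each remaining term we construct two priors on the law of one source. The coefficient of $D$ is zero under the first and a fixed $\theta>0$ under the second. The resulting laws of the $n$ records will be within $o(1/K)$ in total variation.

Draw the sources independently. Using the first prior throughout gives a mixture over $\mathcal P_0$. Using the second throughout gives a mixture over $\mathcal P_{\rm hom}(\theta)$. Using the second for $\lfloor K/2\rfloor$ sources gives a mixture over $\mathcal P_{\rm het}(\theta/3)$. These mixtures are within $o(1)$ of each other, as required.

**An oscillating model.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put $z_\tau=\Phi^{-1}(\tau)$. Let $\chi$ be bounded, with bounded derivatives of every order, a bounded primitive, and $\chi(0)=1$. For $h\to0$ and $0<a=o(h^s)$, put

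$$Y=W^T\nu+\epsilon,\qquad E(D\mid W,\epsilon)=g(\epsilon),\qquad g(y)=-a\chi'\{(y-z_\tau)/h\}, \tag{S.11}$$

where $\epsilon\sim N(0,1)$ is independent of $W$. Two integrations by parts give, uniformly in $y$,

$$\int_{-\infty}^yg\phi=-ah\big[\chi\{(y-z_\tau)/h\}\phi(y)+O(h)\big].$$

Given $(D,W)$, the density of $\epsilon$ is $\phi(1+Dg)/\{1+O(ah^2)\}$. Its $\tau$-quantile is thus within $O(ah)=o(h)$ of $z_\tau$. Substituting back, the quantile equals $z_\tau+Dah\{1+o(1)\}$.

Since $D$ is binary, (2.1) holds exactly, and the coefficient of $D$ is a number $\theta\sim ah$ that does not depend on $\nu$. Condition (C1) holds because $ah^{-s}\to0$. Taking $g=0$ instead gives coefficient zero.

In both cases give $\nu$ the prior $N(0,I/n)$. Let $\mathbf W$ be the matrix with rows $W_i^T$, and let $\mathbf Y$ be the response vector. The event $\mathcal E=\{\|\mathbf W\|^2\le5n\}$ holds w.o.p. On it, the posterior covariance of $\nu$ given $(\mathbf W,\mathbf Y)$ is $(\mathbf W^T\mathbf W+nI)^{-1}\succeq I/(6n)$. We may therefore write

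$$\nu=\nu_0+w,\qquad w\sim N\{0,I/(10n)\}\ \text{ independent of }(\mathbf W,\mathbf Y,\nu_0). \tag{S.12}$$

Here $\nu_0$ is drawn from the Gaussian posterior with its covariance reduced by $I/(10n)$.

Put $\mathbf e=\mathbf Y-\mathbf W\nu_0$. Given $\mathbf W$, the vector $\mathbf e-\mathbf Ww$ is standard normal and $\mathbf e$ is independent of $w$. Hence $\mathbf e$ is Gaussian with covariance $I-\mathbf W\mathbf W^T/(10n)\succeq I/2$. Every subvector of $\mathbf e$ thus has conditional density at most one.

**The term $\sigma^{1+\max(s,1/2)}$.** Take $\chi$ to be a real Schwartz function with Fourier transform supported on $1\le|\omega|\le2$. Let $h=\sigma/\ell$ and $a=h^{\max(s,1/2)}/\ell$. Then $n\int g^2\le Cnh^2=o(p)$.

Reveal $\nu_0$ to the statistician. On $\mathcal E$, the likelihood ratio of the two mixtures is

$$\mathcal L=E_w\prod_{i=1}^n\{1+D_ig(e_i-W_i^Tw)\}.$$

Under the null, the $D_i$ are fair signs independent of everything else. Therefore

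$$E_0\{(\mathcal L-1)^2I_{\mathcal E}\}=\sum_{\emptyset\ne\mathcal S\subset\{1,\dots,n\}}E\Big[I_{\mathcal E}\Big\{E_w\prod_{i\in\mathcal S}g(e_i-W_i^Tw)\Big\}^2\Big].$$

In each term, bound the conditional density of $\mathbf e_{\mathcal S}$ by one and then drop $I_{\mathcal E}$. Expand the square with an independent copy $w'$, and use the independence of the rows of $\mathbf W$. The sum is at most $E\{1+b(w-w')\}^n-1$, where

$$b(v)=E\int g(y)g(y+W^Tv)\,dy=\frac1{2\pi}\int|\hat g(\omega)|^2e^{-\omega^2\|v\|^2/2}d\omega .$$

The support of $\hat g$ gives $0\le b(v)\le e^{-\|v\|^2/(2h^2)}\int g^2$. Except with probability $e^{-cp}$, we have $\|w-w'\|^2\ge p'/(10n)$. The sum is therefore at most

$$e^{-cp+o(p)}+\exp(ne^{-c\ell^2})-1 ,$$

which is smaller than every power of $1/n$. Since $\theta\ge\ell^{-C}\sigma^{1+\max(s,1/2)}$, this term is established.

**The term $\sigma_*^{1+s}$.** Fix $\delta'>0$, an odd integer $L_0$ and an integer $L_1\ge2$. Constants below may depend on them. Put

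$$h=\sigma_*n^{-2\delta'},\qquad\theta=h^{1+s}/\ell,\qquad\Lambda=n^{\delta'/(2L_0+1)},\qquad r_j=h\Lambda^{2j-1}\quad(0\le j\le L_0+1).$$

All these radii are at most $\sigma_*n^{-\delta'}$. Let $\psi$ be smooth and compactly supported, equal to one on $[-1,1]$, with $\int y^i\psi(y)\,dy=0$ for $0\le i<L_1$. Define

$$\Psi(y)=\sum_{i=0}^{L_0}(-1)^i\big[1-\psi\{y/(h\Lambda^{2i})\}\big].$$

Because $L_0$ is odd, $\Psi$ vanishes outside an interval shrinking to zero.

Let $F_0$ be a distribution function with bounded derivatives of every order, equal to $\tau+c_\tau y$ on $[-2,2]$ for some $c_\tau>0$. Let $\Theta$ be smooth, equal to one on $[-1,1]$ and supported on $[-2,2]$. Take $D$ to be a fair sign. Under the reference law $\mathbb Q$, the response has conditional distribution function

$$F_D(y)=F_0(y)-c_\tau\theta D\Psi(y).$$

Let $\iota_j=j\bmod2$. For $\|\nu\|=r_j$, put $t=W^T\nu$ and

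$$e_j=\theta\{\iota_j-\Psi(t+\iota_j\theta D)\}.$$

When $|t|\le1/\ell$, give $Y$ the conditional distribution function

$$F_D(y)-c_\tau(t+De_j)\Theta(y).$$

Otherwise use $F_0(y-t-\iota_j\theta D)$. In both cases the conditional $\tau$-quantile is exactly $W^T\nu+\iota_j\theta D$. Since $\theta h^{-1-s}\to0$, these are valid distributions satisfying (C1) for large $n$, with a bound depending only on $s$ and $\tau$.

The divided-difference weights $\prod_{i\ne j}(r_j-r_i)^{-1}$ alternate in sign and annihilate polynomials of degree at most $L_0$. They therefore give probability measures $\pi_0$ on the even-indexed radii and $\pi_1$ on the odd-indexed radii whose first $L_0$ moments agree. Draw $\|\nu\|$ from $\pi_0$ or $\pi_1$, and draw its direction uniformly. The coefficient of $D$ is then $0$ or $\theta$, respectively.

To compare the mixtures, replace the conditional law on $\{|t|>1/\ell\}$ by $F_D$. This changes total variation by at most $e^{-n^c}$. The likelihood ratio of one record relative to $\mathbb Q$ becomes

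$$\mathcal L_\nu=1-(t+De_j)\Theta'(Y)I(|t|\le1/\ell).$$

For fixed $D$, regard $e_j$ as a function of the standard normal variable $t/r_j$. The terms of $\Psi$ with $i\ge j$ vanish unless $|t|/r_j\ge\Lambda/2$. Since $\sum_{i<j}(-1)^i=\iota_j$, the rest of $e_j/\theta$ is a signed sum of translates of $\psi$, rescaled to width $O(1/\Lambda)$. By Taylor's theorem and the vanishing moments of $\psi$, the Hermite coefficients of $e_j$ of order below $L_1$ are $O(\Lambda^{-L_1})$. Also $|e_j|\le C\theta$.

Let $\varrho$ be the cosine of the angle between $\nu$ and $\nu'$, and put $A=c_\tau\int(\Theta')^2$. Mehler's formula gives

$$E_{\mathbb Q}(\mathcal L_\nu\mathcal L_{\nu'})=1+A\nu^T\nu'+O\big(\theta^2|\varrho|^{L_1}+\Lambda^{-L_1}\big). \tag{S.13}$$

The squared $L_2(\mathbb Q^n)$ distance between the two mixture densities is the integral of the $n$th power of (S.13) against two copies of the difference of the priors.

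First omit the error term. Since $0\le E\varrho^i\le(i/p')^{i/2}$ and $i^{i/2}\le i!$, moment matching leaves

$$\sum_{i>L_0}\binom niA^i\,E\varrho^i\Big\{\int r^i\,d(\pi_0-\pi_1)\Big\}^2\le\sum_{i>L_0}(Cn^{-2\delta'})^i .$$

Now restore it. We have $n\max_jr_j^2=o(\sqrt p)$ and $n\theta^2=o(\sqrt p)$, and $n\Lambda^{-L_1}\le1$ for large $L_1$. By the mean value theorem, the $n$th power changes by at most

$$Cn\big(|\varrho|^{L_1}+\Lambda^{-L_1}\big)\exp(\sqrt{p'}|\varrho|).$$

Because $\sqrt{p'}\varrho$ is sub-Gaussian, this has expectation $O\{n(p^{-L_1/2}+\Lambda^{-L_1})\}$. Choosing $L_0$ and then $L_1$ large makes the squared distance $o(K^{-2})$, so the total variation distance is $o(1/K)$. Finally, $\theta=\sigma_*^{1+s}n^{-2\delta'(1+s)}/\ell$ and $\delta'$ is arbitrary. ∎

### S6. Proof of Theorem 4

Suppose that a polynomial-time test has error at most $1-c$ for all large $n$. By the first part of Section S5, the sampling term must then be at most $\Delta_{\rm poly}$ for all large $n$. The separation in the testing problem is therefore at most $2n^{-\delta}\Delta_{\rm poly}$.

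Choose an integer $k_0>\max\{(1+s)/\delta,\,1/c_0\}$. Given the dimension $d$ in (C5), set

$$n=d^{k_0},\qquad h=\sigma/d,\qquad a=h^s/\ell .$$

Then $d<p'$ for large $d$. Model (S.11) with $\chi=\cos$ has $\theta\sim ah$, and $\theta/(n^{-\delta}\Delta_{\rm poly})\to\infty$. We convert $n$ input pairs $(x_i,\vartheta_i)$ into the data of one source as follows.

1. Draw $r$ as the norm of an $N\{0,I_{p'}/(10nh^2)\}$ vector. W.o.p., $r^2\ge d^2/20>36d$. Extend each $x_i$ to $\bar x_i\in\mathbb R^{p'}$ with independent standard normal coordinates, and put $\bar\vartheta_i=\vartheta_i+(r^2-36d)^{1/2}\bar x_{i,d+1}$.

2. Draw a uniformly distributed orthogonal matrix $O$, and put $W_i=O\bar x_i$.

3. On $\mathcal E$, draw $(\mathbf Y,\nu_0)$ from its Gaussian law given $\mathbf W$ in (S.12). This does not require $w$.

4. Draw independent signs $D_i$ with means
$$e^{1/2}a\sin\big\{(Y_i-W_i^T\nu_0-z_\tau)/h-\bar\vartheta_i\big\}.$$

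These steps take polynomial time and can be completed w.o.p.

If the input phases are uniform, the $D_i$ are independent fair signs, independent of $(\mathbf W,\mathbf Y)$. The output then follows the null mixture associated with (S.11).

Otherwise, define

$$w=hO\big(6\sqrt d\,u^T,\ (r^2-36d)^{1/2},\ 0,\dots,0\big)^T .$$

Given $u$, this vector has norm $hr$ and a uniform direction, and it is independent of $\mathbf W$. Up to the negligible failure event, it has the law required in (S.12). Thus $\nu=\nu_0+w$ and $\epsilon_i=Y_i-W_i^T\nu$ follow the Gaussian linear model with prior $N(0,I/n)$.

By construction, $\bar\vartheta_i=W_i^Tw/h+\zeta_i$ modulo $2\pi$. Averaging over the independent $\zeta_i$, the signs $D_i$ are conditionally independent with means

$$e^{1/2}a\,E_\zeta\sin\{(\epsilon_i-z_\tau)/h-\zeta\}=a\sin\{(\epsilon_i-z_\tau)/h\}=g(\epsilon_i).$$

The output therefore follows the alternative mixture, and its law does not depend on $u$.

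Apply the conversion with fresh pairs and fresh randomness to all $K$ sources for $\mathcal P_{\rm hom}$. For $\mathcal P_{\rm het}$, apply it to $\lfloor K/2\rfloor$ sources and simulate the others from the null mixture. The sources so obtained are independent. The assumed test now distinguishes the two cases of (C5) with advantage at least $c-o(1)$, using polynomially many pairs. This contradicts (C5). ∎

## References

Arellano, M., A. Higgins, and M. Weidner (2026). Quantile methods in large panels with fixed effects. *arXiv:2610.38665*.

Bonhomme, S., K. Jochmans, W. K. Newey, and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. *arXiv:2605.10842*.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique 334*, 495–500.

Bruna, J., O. Regev, M. J. Song, and Y. Tang (2021). Continuous LWE. *Proceedings of the 53rd ACM Symposium on Theory of Computing*, 694–707.

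Cai, T., M. Liu, and Y. Xia (2022). Individual data protected integrative regression analysis of high-dimensional heterogeneous data. *Journal of the American Statistical Association 117*, 2105–2119.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Chen, L. and Y. Zhou (2020). Quantile regression in big data: A divide and conquer based strategy. *Computational Statistics & Data Analysis 144*, 106892.

Chernozhukov, V., D. Chetverikov, and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics 42*, 1564–1597.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. *arXiv:2610.36443*.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. *arXiv:2604.04228*.

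Galvao, A. F., J. Gu, and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics 218*, 178–215.

Guerre, E. and Y. Wang (2026). Aggregating many estimators using estimated weights. *arXiv:2609.19415*.

He, X., X. Pan, K. M. Tan, and W.-X. Zhou (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics 232*, 367–388.

Ingster, Yu. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kania, L., L. Wasserman, and S. Balakrishnan (2025). Testing random effects for binomial data. *arXiv:2504.13977*.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica 46*, 33–50.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. *arXiv preprint*.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 57*, 351–386.

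Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Lin, D. Y. and D. Zeng (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika 97*, 321–332.

Liu, D., R. Y. Liu, and M. Xie (2015). Multivariate meta-analysis of heterogeneous studies using only summary statistics: Efficiency and robustness. *Journal of the American Statistical Association 110*, 326–340.

Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections 2*, 335–421.

Song, M. J., I. Zadik, and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. *Advances in Neural Information Processing Systems 34*.

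Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *Proceedings of the 36th Conference on Learning Theory*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Volgushev, S., S. Chao, and G. Cheng (2019). Distributed inference for quantile regression processes. *Annals of Statistics 47*, 1634–1662.

Xie, J. and D. Huang (2026). Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers. *arXiv:2605.21360*.

Yuan, S., X. Chen, Y. Wu, and J. Sun (preprint). Integrative quantile regression analysis of heterogeneous multisource data with privacy preserving. *Statistica Sinica*, doi:10.5705/ss.202022.0292.
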